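# Combined preconditioners built from random test vectors for nonsymmetric positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a variable-step preconditioning strategy for systems of order $n$ whose matrix is positive definite but not necessarily symmetric. Random test vectors are iterated together with the approximate solution. In each round, an unused group of them is cut into subdomain pieces, which span the coarse space of an additive Schwarz preconditioner.

Suppose that some unknown coarse space with at most $\nu$ functions per subdomain has a local approximation property with constant $K$, and that bounds for the constants of the problem are given. We prove that, with $2\nu+1$ test vectors per round, the error is reduced by a factor $\varepsilon$ with probability $1-\delta$ in $O(K^{\alpha}\log(2n\kappa/(\delta\varepsilon)))$ block steps. Here $\kappa$ is the condition number of the symmetric part. The exponent $\alpha<1$ depends on the relative size of the skew part and equals $1/2$ for symmetric matrices. The implied constant depends only on that size and on a colouring constant.

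The argument also covers composite forms of least-squares (bootstrap) interpolation and of adaptive smoothed aggregation, with fixed coarsening. If the symmetric part can be applied, a second stage finds, with probability at least $1/2$, a single coarse space with stability constant $O(K/\eta)$ and at most $1+\eta$ times as many local functions as the unknown one.

## 1. Introduction

The scalability of a Schwarz preconditioner rests on its coarse space. For model problems a good coarse space is known in advance. For rough coefficients, for systems, or when only the matrix is available, it has to be computed.

Ayuso de Dios, Barker and Vassilevski [1] studied systems $Ax=b$ with $A$ nonsymmetric and positive definite. They showed that the additive Schwarz preconditioner $B$ inherits the coercivity and boundedness of $A$. They also showed that a combination of $B^{-1}$ and $B^{-T}$, changed at every step, gives a convergent method. Their estimates take a good coarse space as given. Multipreconditioned methods [7, 12] allow a separate coefficient for each subdomain, and this has been observed to give robustness without a carefully chosen coarse space [10]. One may therefore ask whether a variable combination of local pieces can provably do the work of a coarse space that it is never given.

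If the pieces are generated from the residual alone, it cannot (Proposition 5.1). We show that it can if they are generated from random test vectors. Assume that there *exists* a coarse space with at most $\nu$ functions per subdomain and approximation constant $K$, in the sense of Assumption (H1) below. For nonoverlapping subdomains this is also necessary for a good two-level method of that size to exist.

In a first stage we prove that $O(\log(2n\kappa/(\delta\varepsilon)))$ successive coarse spaces solve the system to accuracy $\varepsilon$ with probability $1-\delta$ (Theorem 4.1). Each has at most $2\nu+1$ functions per subdomain and is used for $O(K^\alpha)$ steps. For symmetric $A$ this is the conjugate gradient bound for the unknown coarse space, with a larger argument in the logarithm. The number of subdomains and the contrast of the coefficients enter only through that logarithm, $\nu$, $K$ and the constants $c,\Lambda$ of Section 2. The price is that each step acts on a block of $O(\nu\log(2n\kappa/(\delta\varepsilon)))$ vectors. The method needs no element matrices, local eigenproblems or products with $A^T$, and the proof uses neither sparsity nor geometry.

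In a second stage, which uses the symmetric part of $A$, we construct a single coarse space of nearly the size and quality of the unknown one (Theorem 4.2). This supplies the hypothesis of [1].

Building coarse spaces from relaxed random vectors is an established idea. It underlies adaptive smoothed aggregation [6], bootstrap multigrid [5] and local deflation in lattice QCD [16]. D'Ambra and Vassilevski proposed composing the successive solvers, and later merging the test vectors by local singular value decompositions [9]. The vectors on which such a composite solver stalls are characterized in [17], and test vectors are modelled as Gaussian samples in [11]. To our knowledge, no earlier result bounds the number of test vectors or rounds, or compares the outcome with the best available coarse space.

Rigorous constructions instead solve local eigenproblems [19] or sample local solution operators [8]. The recent bound [13] for flexible GMRES assumes that all preconditioners are close to one good reference. In our analysis no single preconditioner has to be good. Each has to be good only on average over the errors that have survived so far, and this follows from the analysis of the randomized range finder by Halko, Martinsson and Tropp [14].

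Our algorithms differ from common implementations in that each round uses test vectors that no earlier setup has seen, and the subdomains, aggregates and interpolation patterns are fixed. We assume exact arithmetic, exact local and coarse solves, and known upper bounds for $\kappa$ and the constants in the assumptions. We report no numerical experiments.

Section 2 fixes the notation and assumptions. Section 3 proves an abstract convergence theorem. Section 4 applies it to Schwarz preconditioners and constructs the single coarse space. Section 5 gives examples and treats least-squares interpolation and multilevel aggregation.

## 2. Problem formulation and basic notation

We consider $Ax=b$ with $A\in\mathbb R^{n\times n}$ and set $A_0=\frac12(A+A^T)$.

**Assumption (H0).** *The matrix $A_0$ is symmetric positive definite (s.p.d.), and for some $c\ge1$,*
$$w^TAv\le c\,\|v\|_0\|w\|_0\quad\text{for all }v,w,\qquad\text{where }\|v\|_0^2=v^TA_0v .$$

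The assumption of [1] with constants $(c_0,c_1)$ implies this one with $c=c_1/c_0$. We put
$$\theta=\arccos(1/c),\qquad \alpha=\frac{\pi}{2\pi-2\theta}\in[\tfrac12,1),\qquad \kappa=\operatorname{cond}(A_0).$$
For symmetric $A$ we take $c=1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $|\!|\!|F|\!|\!|^2=\operatorname{tr}(F^TA_0F)$, and $\preceq$ for the Loewner order. A *Gaussian* matrix has independent standard normal entries.

Let $I_k$, $k=1,\dots,N_s$, be the subdomain extension matrices and $V_k$ their ranges. The subdomains may overlap. We fix a partition of unity, that is, matrices $\chi_k$ with range in $V_k$ and $\sum_k\chi_k=I$. Let $\Lambda\ge1$ satisfy
$$\Big\|\sum_kv_k\Big\|_0^2\le\Lambda\sum_k\|v_k\|_0^2\qquad\text{for all }v_k\in V_k .$$
The number of colours needed to separate interacting subdomains is such a constant.

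**Assumption (H1).** *There are an integer $\nu\ge1$, a constant $K\ge1$ and subspaces $Z_k\subset V_k$ with $\dim Z_k\le\nu$ such that*
$$\sum_k\min_{z\in Z_k}\|\chi_kv-z\|_0^2\le K\|v\|_0^2\qquad\text{for all }v .$$

The spaces $Z_k$ are not available to any of our algorithms.

For a coarse space $U$ with basis matrix $I_c$, the additive Schwarz preconditioner and its symmetrization from [1] are
$$B^{-1}=I_c(I_c^TAI_c)^{-1}I_c^T+\sum_kI_k(I_k^TAI_k)^{-1}I_k^T,\qquad W^{-1}=\tfrac12(B^{-1}+B^{-T}).$$
Let $B_0$ be defined like $B$, with $A_0$ in place of $A$.

The matrix $X=A_0^{-1/2}(A-A_0)A_0^{-1/2}$ is skew and $1+\|X\|^2=\|I+X\|^2\le c^2$, so $\|X\|\le\tan\theta$. The symmetric part of $(I+X)^{-1}$ is $(I+X^TX)^{-1}$, which lies between $c^{-2}I$ and $I$. The local and coarse matrices inherit (H0), so the same holds for each of them. Summing gives, as in [1, Section 3],
$$c^{-2}B_0^{-1}\preceq W^{-1}\preceq B_0^{-1}\preceq(\Lambda+1)A_0^{-1}.\tag{2.1}$$

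We also use a standard identity [20, Chapter 2]. If $H=\sum_jR_jM_j^{-1}R_j^T$ and all $M_j$ are s.p.d., then
$$v^TH^{-1}v=\min\Big\{\sum_jy_j^TM_jy_j:\ v=\sum_jR_jy_j\Big\}.\tag{2.2}$$
If $v=u+\sum_kv_k$ with $v_k\in V_k$, then $\|u\|_0^2\le2\|v\|_0^2+2\Lambda\sum_k\|v_k\|_0^2$. Hence, when $u\in U$,
$$v^TB_0v\le2\|v\|_0^2+(2\Lambda+1)\sum_k\|v_k\|_0^2 .\tag{2.3}$$

## 3. An abstract result

We begin with two lemmas. The first gives a polynomial iteration that reduces an error $v$ whenever $v^TH^{-1}v$ is moderate compared with $\|v\|_0^2$. It requires no lower bound on the preconditioner $H$.

We use Beckermann's theorem [4]: if a compact convex set, not a point, contains the numerical range of a matrix $T$, then its Faber polynomials satisfy $\|\mathcal F_m(T)\|\le2$.

**Lemma 3.1.** *Let (H0) hold and let $\tau\ge1$. There is a real polynomial $p$, depending only on $c$ and $\tau$, with $p(0)=1$ and $\deg p\le2(ec\tau)^\alpha$, such that for every s.p.d. $H\preceq A_0^{-1}$,*
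$$\|p(HA)v\|_0^2\le\frac9{4\tau}\,v^TH^{-1}v\qquad\text{for all }v .\tag{3.1}$$
*If $c=1$, then also $(1+\tau z)^{-1}\le p(z)\le1$ on $[0,1]$.*

*Proof.* The numerical range of $T=H^{1/2}AH^{1/2}$ lies in the triangle
$$\Delta=\{z:\ 0\le\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le\tan\theta\,\operatorname{Re}z\}\subset\{|z|\le c\}.$$
Let $\Phi$ map the exterior of $\Delta$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Put $g=\log|\Phi|$. By the maximum principle, $g(z)\ge\log(|z|/c)$ for $|z|\ge c$.

The sector $\{0<|z|<ec,\ |\arg(-z)|<\pi-\theta\}$ does not meet $\Delta$. The harmonic function $\operatorname{Re}(-z/(ec))^\alpha$ vanishes on its straight sides and is at most $1\le g$ on its arc. It is therefore at most $g$ inside. At $z_0=-1/\tau$ this gives $g(z_0)\ge(ec\tau)^{-\alpha}$.

Take $m=\lceil2(ec\tau)^\alpha\rceil$. Beckermann's theorem for $1\times1$ matrices gives $|\mathcal F_m|\le2$ on $\Delta$. The function $\mathcal F_m-\Phi^m$ is analytic outside $\Delta$, including at infinity, so it is bounded there by $3$. Thus $|\mathcal F_m(z_0)|\ge e^2-3>4$. The real polynomial $q=\mathcal F_m/\mathcal F_m(z_0)$ therefore satisfies $q(z_0)=1$, $\|q(T)\|\le\frac12$ and $|q(0)|\le\frac12$. Define
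$$p(z)=\frac{1-q(z)}{(1-q(0))(1+\tau z)} .$$
This is a polynomial of degree $m-1$ with $p(0)=1$.

Let $w=H^{-1/2}v$ and $y=p(T)w$. The vector $w'=(I+\tau T)y$ satisfies $\|w'\|\le3\|w\|$, and
$$\|y\|^2+\tau\,y^TTy=y^Tw'\le\|y\|^2+\tfrac14\|w'\|^2 .$$
Since $y^TTy=\|p(HA)v\|_0^2$, this proves (3.1).

If $c=1$, then $q$ is a positive multiple of $\mathrm{Ch}_m(1-2z)$, where $\mathrm{Ch}_m$ is the Chebyshev polynomial. So $q\le q(0)$ on $[0,1]$, which gives the lower bound on $p$. Moreover, $p(z)$ is the mean of $-q'$ over $[z_0,z]$ divided by its mean over $[z_0,0]$. We have $-q'\ge-q'(0)>0$ on $[z_0,0]$ and $-q'\le-q'(0)$ on $[0,1]$. Hence $p\le1$ on $[0,1]$. ∎

The second lemma is the computation behind [14, Theorem 10.5]. We repeat it because we also need the coefficient matrix.

**Lemma 3.2.** *Let $s=2\nu+1$ and let $\Omega\in\mathbb R^{n\times s}$ be Gaussian. Let $Y$ be a fixed matrix with $n$ columns, and let $\Pi$ be the orthogonal projection onto a fixed subspace $\mathcal S\subset\mathbb R^n$ of dimension $r\le\nu$. There is a random $s\times n$ matrix $C$ with*
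$$\mathbb E\|Y-Y\Omega C\|_F^2\le2\|Y(I-\Pi)\|_F^2,\qquad\mathbb E\|C\|_F^2\le r/\nu .$$
*Almost surely, $Y\Omega C$ is the unique matrix $\widetilde Y$ with rows in $\mathcal S$ that minimizes $\|(Y-\widetilde Y)\Omega\|_F$.*

*Proof.* Let $Q_1,Q_2$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$. The matrices $\Omega_i=Q_i^T\Omega$ are independent and Gaussian. Almost surely $\Omega_1\Omega_1^\dagger=I$, and the mean of the inverse Wishart distribution gives
$$\mathbb E\|\Omega_1^\dagger\|_F^2=\frac r{s-r-1}\le\frac r\nu\le1 .$$
Set $C=\Omega_1^\dagger Q_1^T$. Writing $\widetilde Y=MQ_1^T$ turns the minimization into that of $\|Y\Omega-M\Omega_1\|_F$, whose solution is $M=Y\Omega\Omega_1^\dagger$. Next,
$$Y-Y\Omega C=YQ_2Q_2^T-YQ_2\Omega_2\Omega_1^\dagger Q_1^T .$$
The two terms are orthogonal in the Frobenius inner product. The second has mean square $\|YQ_2\|_F^2\,\mathbb E\|\Omega_1^\dagger\|_F^2$. ∎

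Let $\Pi_Z$ be the orthogonal projection onto a space $Z$ of column vectors with $\dim Z\le\nu$, and take for $\mathcal S$ the row space of $\Pi_ZY$. Then $\Pi_ZY(I-\Pi)=0$, so
$$\mathbb E\|Y-Y\Omega C\|_F^2\le2\|(I-\Pi_Z)Y\|_F^2,\qquad\mathbb E\|C\|_F^2\le\dim Z/\nu .\tag{3.2}$$

A *setup rule* is a measurable map that assigns an s.p.d. matrix $\mathcal H(G)$ to each block $G\in\mathbb R^{n\times s}$ of test vectors.

**Assumption (H2).** *We have $\mathcal H(G)\preceq A_0^{-1}$ for all $G$. Moreover, there is $\widehat K\ge1$ such that, for every fixed $F\in\mathbb R^{n\times n}$ and Gaussian $\Omega\in\mathbb R^{n\times s}$,*
$$\mathbb E\operatorname{tr}\big(F^T\mathcal H(F\Omega)^{-1}F\big)\le\widehat K\,|\!|\!|F|\!|\!|^2 .$$

Thus the inequality $v^T\mathcal H^{-1}v\le\widehat K\|v\|_0^2$ is required only on average, for a new vector $v$ distributed like the test vectors.

**Algorithm 3.1.** Take $p$ from Lemma 3.1 with $\tau=9\widehat K$, and write $p(z)=1-z\,u(z)$. Draw independent Gaussian blocks $G_1,\dots,G_J\in\mathbb R^{n\times s}$. Starting from any $x_0$, perform the following *round* for $t=1,\dots,J$:

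1. Set $H_t=\mathcal H(G_t)$.
2. Set $x_t=x_{t-1}+u(H_tA)H_t(b-Ax_{t-1})$.
3. Replace $G_j$ by $p(H_tA)G_j$ for all $j>t$.

A *step* is one application of $A$ and of $H_t$ to a block of at most $sJ$ vectors. A round consists of one setup and $\deg p$ steps.

**Theorem 3.1.** *Let (H0) and (H2) hold, let $0<\varepsilon,\delta<1$, and set*
$$J=\Big\lceil\log_4\frac{n\kappa}{\delta\varepsilon^2}\Big\rceil .\tag{3.3}$$
*Each round of Algorithm 3.1 takes at most $2(25c\widehat K)^\alpha$ steps. With probability at least $1-\delta$,*
$$\|x-x_J\|_0\le\varepsilon\|x-x_0\|_0\qquad\text{simultaneously for all }b\text{ and }x_0 .\tag{3.4}$$

*Proof.* The step count follows from Lemma 3.1 and $9e<25$. Put $E_0=I$ and $E_t=p(H_tA)E_{t-1}$, so that $x-x_t=E_t(x-x_0)$.

Let $\Omega_t$ be the initial value of $G_t$. When $G_t$ is used, it equals $E_{t-1}\Omega_t$. The matrix $E_{t-1}$ depends only on $\Omega_1,\dots,\Omega_{t-1}$ and is therefore independent of $\Omega_t$. Apply (3.1) to each column of $E_{t-1}$, and then (H2) with $F=E_{t-1}$:
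$$\mathbb E\big[\,|\!|\!|E_t|\!|\!|^2\,\big|\,E_{t-1}\big]\le\frac1{4\widehat K}\,\mathbb E\big[\operatorname{tr}(E_{t-1}^TH_t^{-1}E_{t-1})\,\big|\,E_{t-1}\big]\le\tfrac14|\!|\!|E_{t-1}|\!|\!|^2 .$$
Hence $\mathbb E|\!|\!|E_J|\!|\!|^2\le4^{-J}\operatorname{tr}A_0$. For every $v$,
$$\|E_Jv\|_0^2\le|\!|\!|E_J|\!|\!|^2\,\|v\|_0^2/\lambda_{\min}(A_0).$$
Since $\operatorname{tr}A_0\le n\kappa\lambda_{\min}(A_0)$, Markov's inequality gives (3.4). ∎

## 4. A combined Schwarz preconditioner

### 4.1. Construction of the variable preconditioner

Let $s=2\nu+1$. Given a block $G$ of $s$ test vectors, we cut each of them with the partition of unity and use the pieces as a coarse space:
$$U(G)=\sum_k\operatorname{range}(\chi_kG).$$
With $B$ the additive Schwarz preconditioner for this coarse space, we set
$$\mathcal H(G)=\frac{B^{-1}+B^{-T}}{2(\Lambda+1)} .\tag{4.1}$$
The local factorizations are the same in all rounds. Each setup forms and factors one coarse matrix with at most $2\nu+1$ unknowns per subdomain. Transposes occur only in the local and coarse solves.

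### 4.2. Convergence

**Theorem 4.1.** *Let (H0) and (H1) hold. Then the rule (4.1) satisfies (H2) with $\widehat K=16c^2\Lambda^2K$. Consequently, with $J$ as in (3.3), Algorithm 3.1 achieves (3.4) with probability at least $1-\delta$, using $J$ setups and at most*
$$2\,(400\,c^3\Lambda^2K)^{\alpha}\,J$$
*steps. For symmetric $A$ this number is $40\Lambda\sqrt K\,J$.*

*Proof.* By (2.1), $\mathcal H(G)\preceq A_0^{-1}$ and $\mathcal H(G)^{-1}\preceq2\Lambda c^2B_0$.

Fix $F$ and let $G=F\Omega$. Apply (3.2) with $Y=A_0^{1/2}\chi_kF$ and $Z=A_0^{1/2}Z_k$, and call the resulting matrix $C_k$. Summing over $k$ and using (H1) for each column of $F$ gives
$$\mathbb E\sum_k|\!|\!|\chi_kF-\chi_kGC_k|\!|\!|^2\le2K|\!|\!|F|\!|\!|^2 .\tag{4.2}$$
Now write
$$F=\sum_k\chi_kGC_k+\sum_k(\chi_kF-\chi_kGC_k).\tag{4.3}$$
The columns of the first sum lie in $U(G)$, and those of the $k$-th term of the second sum lie in $V_k$. By (2.3) and (4.2),
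$$\mathbb E\operatorname{tr}(F^TB_0F)\le\big(2+2(2\Lambda+1)K\big)|\!|\!|F|\!|\!|^2\le8\Lambda K|\!|\!|F|\!|\!|^2 .$$
This proves (H2), and Theorem 3.1 gives the rest. ∎

For comparison, suppose that $A$ is symmetric and that the space $\sum_kZ_k$ is known. Then (2.1) and (2.3) give the bound $O(\Lambda\sqrt K\log(2/\varepsilon))$ for preconditioned conjugate gradients.

### 4.3. A modified method with a single coarse space

When many systems with the same matrix are to be solved, one fixed coarse space is preferable to $J$ successive ones. The next theorem provides it. The exponential potential in its proof comes from the matrix multiplicative weights method [3].

**Theorem 4.2.** *Let (H0) and (H1) hold, let $d\ge1$ be a given bound for $\sum_k\dim Z_k$, and let $0<\eta\le1$. Suppose that $A_0$ is available. A randomized algorithm returns spaces $U_k\subset V_k$ such that, with probability at least $1/2$,*
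$$\sum_k\dim U_k\le(1+\eta)\,d\qquad\text{and}\qquad\frac{\eta}{C_*\Lambda^2K}\,B_0\preceq A_0\preceq(\Lambda+1)B_0 .$$
*Here $B_0$ has the coarse space $\sum_kU_k$, and $C_*$ is an absolute constant.*

*The algorithm forms $O(\log(2n\kappa))$ coarse matrices with at most $2\nu+1$ unknowns per subdomain. It uses $O(\nu\Lambda\sqrt K\log^4(2n\kappa\Lambda K))$ products with $A_0$, sweeps of local solves and coarse solves. It also solves one eigenproblem of order $O(\nu\log(2n))$ per subdomain.*

*Proof.* **Step 1: random vectors with covariance close to $A_0^{-1}$.** Apply Theorem 4.1 to $A_0$, with $c=1$, $\varepsilon=\frac12$ and $\delta=\frac14$. We condition on its success from now on.

The operators $p(H_tA_0)$ are self-adjoint in the $A_0$ inner product. By Lemma 3.1 they are contractions, and $(1-p(z))^2\le\tau z/4$ on $[0,1]$. We have
$$I-E_J=\sum_tp(H_JA_0)\cdots p(H_{t+1}A_0)\big(I-p(H_tA_0)\big).$$
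With $\overline H=\sum_tH_t$, it follows that
$$\tfrac12\|v\|_0\le\sum_t\|(I-p(H_tA_0))v\|_0\le\tfrac12\big(\tau J\,v^TA_0\overline HA_0v\big)^{1/2}.$$
So the spectrum of $\overline HA_0$ lies in $[(\tau J)^{-1},J]$.

The function $z^{-1/2}$ is analytic inside the ellipse whose foci are these endpoints and whose leftmost point is $(2\tau J)^{-1}$. Truncating its Chebyshev series and rescaling gives a polynomial $\rho$ of degree $O(\sqrt\tau J\log(\tau J))$ with $\frac12\le z\rho(z)^2\le1$ on the interval.

The Cholesky factors of the local and coarse matrices allow us to sample $\xi\sim N(0,\overline H)$. Then $\rho(\overline HA_0)\xi$ is a centred normal vector whose covariance $Q$ satisfies $\frac12A_0^{-1}\preceq Q\preceq A_0^{-1}$.

**Step 2: the construction.** For the analysis we change coordinates so that $A_0=I$. The computation itself requires only $A_0$ inner products. Now $\frac12I\preceq Q\preceq I$. Let $P_k$ be the orthogonal projection onto $V_k$, and let $P=\sum_kP_k\preceq\Lambda I$. Set
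$$J'=\lceil2\log_2(8n)\rceil,\qquad\beta=200\Lambda K,\qquad a_t=n2^{-t},\qquad\sigma_t^2=\frac d{\nu Ka_t}.$$

For $b_0\ge\log(1/\delta_0)$, the function $e^{-z}$ can be approximated on $[0,b_0]$ to accuracy $\delta_0$ by a polynomial of degree $O(\sqrt{b_0\log(1/\delta_0)})$ [18, Theorem 4.1]. So there is a polynomial $f$ of degree $O(\Lambda\sqrt KJ')$ with
$$|f(z)-e^{-z/2}|\le2^{-J'}\qquad\text{on }[0,\beta(\Lambda+1)J'].$$

Start with $S_0=0$. For $t=0,\dots,J'-1$, apply $f(S_t)$ to $s=2\nu+1$ new samples from Step 1. The resulting block can be written as $G_t=F_t\Omega_t$, where $F_t=f(S_t)Q^{1/2}$ and $\Omega_t$ is a new Gaussian matrix. Put
$$R_t=\sigma_t[\chi_1G_t,\dots,\chi_{N_s}G_t],\qquad T_t=P+R_t(I+R_t^TR_t)^{-1}R_t^T,\qquad S_{t+1}=S_t+\beta T_t .$$
Thus $T_t$ is a Schwarz operator with a regularized coarse solve. Since $T_t\preceq(\Lambda+1)I$, the spectrum of every $S_t$ lies in the interval above.

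Finally, let
$$\Gamma_k=\frac1{J'}\sum_t\sigma_t^2(\chi_kG_t)(\chi_kG_t)^T,$$
and let $U_k$ be spanned by the eigenvectors of $\Gamma_k$ with eigenvalue greater than $\mu=72/\eta$. They are obtained from a Gram matrix of order $sJ'$.

There are $sJ'$ samples, and each passes once through $\rho$ and once through $f$. One application of $\overline H$ costs $J$ coarse solves, and one of $S_t$ costs at most $J'$. This gives the stated operation count.

**Step 3: decay of the potential.** Let $\phi_t=\operatorname{tr}e^{-S_t}$. We prove by induction that $\mathbb E\phi_t\le a_t$. This holds for $t=0$. The choice of $f$ gives
$$e^{-S_t}\preceq4F_tF_t^T+2\cdot4^{-J'}I,\qquad F_tF_t^T\preceq2e^{-S_t}+2\cdot4^{-J'}I .$$
Since $2n4^{-J'}\le a_t/4$, the induction hypothesis gives $\mathbb E\|F_t\|_F^2\le3a_t$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. Together with $e^{-z}\le\min\{1,1/(2z)\}$ for $z>0$, it gives
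$$\phi_{t+1}\le\operatorname{tr}(e^{-S_t}e^{-\beta T_t})\le\frac2\beta\operatorname{tr}(F_t^TT_t^{-1}F_t)+\frac{a_t}4 .\tag{4.4}$$

If $v=R_ty+\sum_kv_k$ with $v_k\in V_k$, then (2.2) gives, exactly as for (2.3),
$$v^TT_t^{-1}v\le\|y\|^2+2\|v\|^2+(2\Lambda+1)\sum_k\|v_k\|^2 .$$
Apply this to the columns of the decomposition (4.3) of $F_t$, conditionally on the earlier rounds. The terms $\|y\|^2$ add up to $\sigma_t^{-2}\sum_k\|C_k\|_F^2$. By (3.2), the mean of this sum is at most $\sigma_t^{-2}d/\nu=Ka_t$. Using (4.2) for the other terms, we obtain
$$\mathbb E\operatorname{tr}(F_t^TT_t^{-1}F_t)\le Ka_t+8\Lambda K\cdot3a_t\le25\Lambda Ka_t .$$
By (4.4), $\mathbb E\phi_{t+1}\le a_t/2$, which completes the induction.

With probability at least $7/8$ we therefore have $\phi_{J'}\le8n2^{-J'}\le2^{-J'/2}$. In that case $S_{J'}\succeq(J'/3)I$. Since $T_t\preceq P+R_tR_t^T$, this implies
$$P+\sum_k\Gamma_k\succeq\frac1{3\beta}I .\tag{4.5}$$

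**Step 4: the dimension.** Let $\gamma=\sum_k\operatorname{tr}((I-\Pi_{Z_k})\Gamma_k)$. By (H1) and $\mathbb E\|G_t\|_F^2=s\,\mathbb E\|F_t\|_F^2\le9\nu a_t$,
$$\mathbb E\gamma\le\frac1{J'}\sum_t\sigma_t^2K\,\mathbb E\|G_t\|_F^2\le9d .$$
So $\gamma\le72d$ with probability at least $7/8$. The space $U_k\cap Z_k^\perp$ has dimension at least $\dim U_k-\dim Z_k$, and the Rayleigh quotient of $\Gamma_k$ exceeds $\mu$ on it. Hence
$$\sum_k\dim U_k\le d+\gamma/\mu\le(1+\eta)d .$$

**Step 5: the spectral bound.** Write $v=u+r$ with $u\in U=\sum_kU_k$ and $r\perp U$. The range of $\Gamma_k$ lies in $V_k$, and $P_kr\perp U_k$. So $r^T\Gamma_kr\le\mu\,r^TP_kr$. By (4.5), with $K'=3\beta(1+\mu)$,
$$\|r\|^2\le K'\,r^TPr\le2K'\,v^TPv+2\Lambda K'\|u\|^2 .$$
Therefore
$$\|v\|^2\le(1+2\Lambda K')\big(v^TPv+\|u\|^2\big)=(1+2\Lambda K')\,v^TB_0^{-1}v .$$
Since $1+2\Lambda K'\le C_*\Lambda^2K/\eta$, this is the lower bound. The upper bound is part of (2.1). The failure probabilities add up to at most $\frac14+\frac18+\frac18$. ∎

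The conclusion of Theorem 4.2 is the spectral equivalence assumed in [1, Lemma 3.2]. The fixed and combined preconditioners analyzed there therefore converge with this coarse space, in the norms used there, at rates depending only on $c$, $\Lambda$ and $K/\eta$.

## 5. Applications

### 5.1. Domain decomposition

*Nonoverlapping subdomains.* Here $\chi_k=I_kI_k^T$. Let $Z$ be any coarse space with at most $\nu$ basis functions meeting each subdomain, and suppose that its preconditioner satisfies $B_0\preceq KA_0$. By (2.2), every $v$ can be written as $z+\sum_kv_k$ with $z\in Z$ and $\sum_k\|v_k\|_0^2\le K\|v\|_0^2$. Necessarily $v_k=\chi_kv-\chi_kz$, so (H1) holds with $Z_k=\chi_kZ$. Theorems 4.1 and 4.2 thus compete with the best coarse space of this kind.

As an example, take the coercive nonsymmetric interior penalty discretizations that motivated [1], of fixed degree on a quasi-uniform mesh of size $h$. Let the subdomains be the elements of a nested quasi-uniform coarse mesh of size $h_c$. Then $c$, $\Lambda$ and $\nu$ are bounded, and $K=O(h_c/h)$ [2, 15].

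*Overlapping subdomains.* Let $M_k$ be positive semidefinite matrices with $\sum_kM_k\preceq k_0A_0$, for instance local Neumann matrices. Suppose that each matrix $\chi_k^TA_0\chi_k-\lambda M_k$ has at most $\nu$ positive eigenvalues. This is the criterion behind spectral coarse spaces of GenEO type [19].

Choose a basis that diagonalizes both semidefinite forms. At most $\nu$ basis vectors $w$ have $\|\chi_kw\|_0^2>\lambda w^TM_kw$. Let $Z_k$ be the span of their images under $\chi_k$. Then $\min_{z\in Z_k}\|\chi_kv-z\|_0^2\le\lambda v^TM_kv$, so (H1) holds with $K=\max\{1,k_0\lambda\}$. Neither the matrices $M_k$ nor these eigenvectors have to be computed.

*Methods driven by the residual.* The following elementary example shows that they cannot satisfy a bound like that of Theorem 4.1. Put $D_k=I_k(I_k^TAI_k)^{-1}I_k^T$, and let $\mathcal K_m$ be the span of all vectors $D_{k_j}A\cdots D_{k_2}AD_{k_1}b$ with $j\le m$. For $x_0=0$, this space contains the $m$-th iterate of the multipreconditioned methods [7, 12] with the preconditioners $D_k$.

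**Proposition 5.1.** *For every $N_s$ there is a symmetric system with $n=2N_s$, $\kappa=O(n^2)$, $\nu=1$ and $K=\Lambda=2$ such that*
$$\|x-y\|_0^2\ge(1-m/N_s)\|x\|_0^2\qquad\text{for all }y\in\mathcal K_m,\ m\le N_s .$$

*Proof.* Let $v^TAv=\sum_{i=1}^n(v_i-v_{i+1})^2$ with $v_{n+1}=0$. Take the subdomains $\{2k-1,2k\}$ and $b=(1,0,\dots,0)^T$. Two colours suffice. Subtracting the constant $v_{2k}$ on subdomain $k$ shows that (H1) holds with $K=2$.

The solution is $x=(n,n-1,\dots,1)^T$, and $\|x\|_0^2=n$. Every $y\in\mathcal K_m$ vanishes beyond the index $2m$. Hence $\|x-y\|_0^2\ge n-2m$. ∎

For fixed $\varepsilon$ and $\delta$, Algorithm 3.1 solves this system in $O(\log(2N_s))$ steps.

### 5.2. Least-squares interpolation

Fix a set $\mathcal C$ of coarse points and, for each $i\notin\mathcal C$, a set $\mathcal C_i\subset\mathcal C$ with at most $\nu$ elements. An interpolation matrix $I_c$ is *admissible* if it is the identity on $\mathcal C$ and its $i$-th row is supported in $\mathcal C_i$ for $i\notin\mathcal C$.

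Given $s=2\nu+1$ test vectors, we choose the $i$-th row $w_i$ as the minimum-norm minimizer of $\|G_i-w_iG_{\mathcal C_i}\|$, where subscripts select rows. This is the unweighted form of the rule in [5]. Define $\mathcal H(G)$ by (4.1), with this $I_c$ and with single points as subdomains. One may take $\Lambda=\lambda_{\max}(\operatorname{diag}(A)^{-1}A_0)$.

**Theorem 5.1.** *Let (H0) hold. Suppose that some admissible $I_*$ satisfies, with $K\ge1$,*
$$\sum_ia_{ii}\,(v-I_*v_{\mathcal C})_i^2\le K\|v\|_0^2\qquad\text{for all }v .$$
*Then the least-squares rule satisfies (H2) with $\widehat K=16c^2\Lambda^2K$, and Algorithm 3.1 obeys the bounds of Theorem 4.1.*

*Proof.* Let $G=F\Omega$. Apply Lemma 3.2 with $Y=F_i$ and with $\mathcal S$ the row space of $F_{\mathcal C_i}$. Its last assertion shows that $w_iF_{\mathcal C_i}=Y\Omega C$ almost surely. Hence
$$\mathbb E\|F_i-w_iF_{\mathcal C_i}\|^2\le2\min_w\|F_i-wF_{\mathcal C_i}\|^2 .$$
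Bound the minimum by using the $i$-th row of $I_*$, multiply by $a_{ii}$, and sum over $i$. The total is at most $2K|\!|\!|F|\!|\!|^2$. This replaces (4.2) in the proof of Theorem 4.1, with $I_cF_{\mathcal C}$ as the coarse part of $F$. ∎

The method thus competes with the best interpolation of the given sparsity pattern, as measured by the classical weak approximation constant.

### 5.3. Multilevel smoothed aggregation

Assume that $A_0$ is available and scaled so that $\|A_0\|\le1$. Let $\mathcal P_1,\dots,\mathcal P_L$ be nested, successively coarser partitions of $\{1,\dots,n\}$ into aggregates. Given $s=2\nu+1$ test vectors, let $\Pi_\ell$ be the orthogonal projection onto the span of their restrictions to the aggregates of $\mathcal P_\ell$. Following [21], define the smoothed prolongations by
$$M_0=I,\qquad\widehat A_\ell=M_\ell^TA_0M_\ell,\qquad S_\ell=I-\tfrac43\,9^\ell\widehat A_\ell,\qquad M_{\ell+1}=M_\ell S_\ell\Pi_{\ell+1}.$$
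With $I_c$ a basis of the range of $M_L$, set
$$\mathcal H(G)=\frac1{L+1}\Big(\sum_{\ell=0}^{L-1}9^\ell M_\ell M_\ell^T+I_c(I_c^TA_0I_c)^{-1}I_c^T\Big).$$

**Theorem 5.2.** *Let (H0) hold. Suppose that there are $K\ge1$ and spaces $Z_\omega\subset\mathbb R^\omega$ of dimension at most $\nu$ such that*
$$\sum_{\omega\in\mathcal P_\ell}\min_{z\in Z_\omega}\|v|_\omega-z\|^2\le9^\ell K\|v\|_0^2\qquad\text{for all }v\text{ and }1\le\ell\le L .$$
*Then this rule satisfies (H2) with $\widehat K=18(L+1)^4K$, and Theorem 3.1 applies.*

The hypothesis is the weak approximation property of [21], except that the spaces $Z_\omega$ need not be known.

*Proof.* We follow the estimates of [21], keeping track of the dependence on $v$. Since $z(1-\frac43z)^2\le\frac19$ on $[0,1]$, induction gives
$$\|\widehat A_\ell\|\le9^{-\ell},\qquad\|S_\ell\|\le1,\qquad\|\widehat A_\ell^{1/2}S_\ell\|\le3^{-\ell-1}.$$
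Each of the $L+1$ terms in the parentheses defining $\mathcal H(G)$ is therefore at most $A_0^{-1}$, and so is $\mathcal H(G)$.

Fix $v$, and put $d_\ell=3^{-\ell}\|v-\Pi_\ell v\|$ and $D=\|v\|_0+\sum_{\ell=1}^Ld_\ell$. Then
$$\|M_{\ell+1}v\|_0=\|\widehat A_\ell^{1/2}S_\ell\Pi_{\ell+1}v\|\le\|M_\ell v\|_0+d_{\ell+1}.$$
We have $v=M_Lv+\sum_{\ell<L}M_\ell w_\ell$, where $w_\ell=(I-S_\ell)v+S_\ell(v-\Pi_{\ell+1}v)$. Moreover,
$$3^{-\ell}\|w_\ell\|\le\tfrac43\|M_\ell v\|_0+3d_{\ell+1}\le3D,\qquad\|M_Lv\|_0\le D .$$
By (2.2),
$$v^T\mathcal H(G)^{-1}v\le9(L+1)^2D^2\le9(L+1)^3\Big(\|v\|_0^2+\sum_\ell d_\ell^2\Big).$$

Now take $G=F\Omega$ and sum over the columns $v$ of $F$. By (3.2), applied on each aggregate, the terms $d_\ell^2$ of any one level have total mean at most $2K|\!|\!|F|\!|\!|^2$. So (H2) holds with the constant $9(L+1)^3(1+2LK)\le18(L+1)^4K$. ∎
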